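\documentclass[preprint,amsmath,amssymb,pre,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\assumption}[2]{\par\vspace{0.1in}\noindent\fbox{\begin{minipage}{0.97\textwidth}\textbf{#1} #2\end{minipage}}\par\vspace{0.1in}}
\begin{document}
\title{Frustration and perpetual drift in large networks with fluctuation-driven plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When potentiation and depression are balanced, spike-timing dependent plasticity responds only to fluctuations in firing rate. In a pair of neurons it then leads to stable motifs. We prove that large linear rate networks, with slow plasticity and bounded synapses, can lose such states altogether. First we take $N$ neurons with synapses of order $1/N$, and a sinusoidal input with isotropic random amplitudes, some of them weak. If the rhythm is slow or the coupling is weak, no wiring is asymptotically stable. At weak coupling, weakly driven neurons with some initial tuning advance in phase for all time. Next we take synapses of order $1/\sqrt N$ with uniform inhibition, and a slow, time-irreversible signal of dimension proportional to $N$, delivered through Gaussian input weights. No neuron is then weakly driven, but the synapses are frustrated. If the coupling constant or the relative dimension is small, every wiring of bounded gain has a positive fraction of synapses which are graded or are leaving their bound. For small coupling constant, every equilibrium of moderate gain has of order $N^2$ unstable directions. These statements hold with probability tending to one as $N$ grows.
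\end{abstract}
\maketitle

\section{Introduction}
Models of learning usually identify what has been learned with a stable state of the synaptic weights. Under additive spike-timing dependent plasticity (STDP) such states are expected to be binary, with each synapse held against one of its bounds \cite{song,gutig}, and the theory of recurrent networks asks which of them is selected \cite{gilson}. Devalle and Roxin \cite{dr} studied a balanced rule, for which constant rates produce no plasticity and no homeostasis is needed. For two neurons they found the stable motifs under oscillatory and noisy drive, often several for one input. Their pairwise theory also predicted the outcome of network simulations with oscillatory drive. They left open what noisy drive does in a large network.

Here we ask whether a large network has a stable wiring at all, and we find two reasons why it may not. Under oscillatory drive, a neuron whose recurrent input outweighs its external input cannot keep a fixed phase (Theorems~\ref{th1} and \ref{th2}). Under slow, high-dimensional drive with strong synapses, the conditions for holding the individual synapses at their bounds cannot all be met, even approximately (Theorem~\ref{th3}). The synapses which are left over make every equilibrium of moderate gain unstable (Theorem~\ref{th4}).

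The first mechanism is known in feedforward models. Asymmetric plasticity shifts responses to earlier times \cite{blum}, and Luz, Sherf and Shamir showed that the phase of one neuron can drift indefinitely when its presynaptic rates are prescribed \cite{luz,sherf1,sherf2}. Their self-consistency argument underlies our Lemma~\ref{turnover}. We treat a recurrent network in which every synapse is plastic, and we obtain a threshold on the input amplitude and a proof of drift for all time.

The second mechanism is, to our knowledge, new to the theory of plasticity. Its closest relative is the count of fixed points in spin glasses \cite{tanaka}, whose mean is exponentially small for antisymmetric couplings \cite{gutfreund}. In that problem the couplings are independent and given. In ours the spins are the synapses, and they interact through the network which they themselves make up. Both mechanisms differ from the neuronal-synaptic chaos of Clark and Abbott \cite{clark}, since our neurons are linear and stable at fixed weights.

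\section{General network model}
\subsection{Firing rate formulation}
We use the model of Ref.~\cite{dr} with $N$ neurons,
\begin{equation}
\tau\dot r_i=-r_i+\sum_{j\ne i}W_{ij}r_j+I_i(t).\label{rate}
\end{equation}
The STDP window is $A(T)=A_+e^{-T/\tau_+}$ for $T>0$ and $-A_-e^{T/\tau_-}$ for $T<0$. It is balanced, $A_+\tau_+=A_-\tau_->0$. We assume $\tau\le\tau_+<\tau_-$; the values in Ref.~\cite{dr} are 10, 20 and 60\,ms. With $A_1=A_+\tau_+(\tau_++\tau_-)$ and $\Delta=\tau_--\tau_+$,
\begin{equation}
\hat A(\omega)=\int dT\,A(T)e^{i\omega T}=\frac{iA_1\omega}{(1-i\omega\tau_+)(1+i\omega\tau_-)}
=A_1\big(i\omega+\Delta\omega^2+O(\omega^3)\big).\label{window}
\end{equation}

\subsection{Equations for slow plasticity}
When plasticity is slow, the excitatory weights $w_{ij}\in[0,w_{max}]$, $i\ne j$, obey \cite{kempter,dr}
\begin{equation}
\dot w_{ij}=\Pi[\Phi_{ij}],\qquad \Phi_{ij}=\int dT\,A(T)\langle r_i(t+T)r_j(t)\rangle.\label{slow}
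\end{equation}
The brackets denote the stationary average at fixed weights. The symbol $\Pi$ sets a drift to zero when it would carry a synapse past a bound. A \emph{wiring} is any allowed choice of the weights, and an \emph{equilibrium} is a wiring at which all $\dot w_{ij}$ vanish. A synapse is \emph{graded} if it lies strictly between its bounds.

\assumption{Mathematical assumption: Averaged dynamics}{All our results concern Eq.~\ref{slow}. It contains no spiking noise, so any lasting motion of the weights is deterministic. Constant rates drop out because $\hat A(0)=0$, and we regard the $r_i$ as linear deviations from a baseline.}

We say that an event holds \emph{with high probability} if its probability tends to one as $N\to\infty$ with the other parameters fixed. The constants $c,C>0$ never depend on $N$. They may always depend on the time constants and on the distribution of the inputs.

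\section{Oscillatory Drive}
We first keep the scaling of Ref.~\cite{dr}, namely $W_{ij}=w_{ij}=gx_{ij}/N$ with $x_{ij}\in[0,1]$. We take $0<g<1$, so that Eq.~\ref{rate} is stable for every wiring. The input is $I_i=I_0+\re(b_ie^{i\omega t})$ with $\omega>0$.

\assumption{Physiological assumption: Heterogeneous drive}{Neurons differ in the strength of their input as well as in its phase. The $b_i$ are independent copies of a complex variable $b$ whose law is invariant under rotations, has full support, and has a finite fourth moment. A complex Gaussian is an example. Any fraction less than one of the neurons may receive no direct drive.}

Let $z=1+i\omega\tau$, $\gamma=g/|z|$, $R=\mathbb E|b|/\pi$, $\alpha=\arg\hat A(\omega)$ and $\psi=\alpha-\arg z$. By Eq.~\ref{window}, $e^{i\psi}$ is a positive multiple of
\[
\omega(\Delta+\tau+\omega^2\tau\tau_+\tau_-)+i\big(1+\omega^2(\tau_+\tau_--\tau\Delta)\big).
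\]
Hence $0<\psi<\pi/2$, and $\psi\to\pi/2$ as $\omega\to0$. This limit is a consequence of balance.

Write the oscillating part of $r_i$ as $\re(v_ie^{i\omega t}/z)$, and put $u_i=e^{i\alpha}v_i/\gamma$ and $a_i=e^{i\alpha}b_i/\gamma$. We view complex numbers as plane vectors, with $u\cdot v=\re(u\bar v)$. In a suitable unit of slow time, Eqs.~\ref{rate} and \ref{slow} become
\begin{equation}
v=b+\frac{g}{zN}Xv,\qquad u_i=a_i+\frac{e^{i\psi}}N\sum_{j\ne i}x_{ij}v_j,\qquad \dot x_{ij}=\Pi[u_i\cdot v_j].\label{osc}
\end{equation}
We call neuron $i$ \emph{untuned} if $v_i=0$.

\begin{theorem}\label{th1}
There are positive thresholds $\omega_0(g)$ and $g_0(\omega)$ with the following property. Suppose that $\omega\le\omega_0(g)$ or that $g\le g_0(\omega)$. Then there is $c=c(g,\omega)>0$ such that, for every $\delta>0$, with high probability:

(a) every equilibrium has a set of at least $cN$ untuned neurons;

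(b) for each neuron $i$ in this set, some change of at most $\delta$ in each incoming $x_{ij}$ leads at a later time to $|v_i|\ge c$;

(c) no equilibrium is asymptotically stable.
\end{theorem}

The first alternative covers every coupling $g<1$. At weak coupling we can also describe what the network does in place of settling.

\begin{theorem}\label{th2}
Fix $\omega>0$ and $0<\delta<R\sin\psi$. There are $c,C>0$ such that for every sufficiently small $g$, with high probability, the following hold for every initial wiring and all slow times $t\ge0$.

(a) If $|b_i|\le\gamma(R\sin\psi-\delta)$ and $|v_i(0)|\ge\gamma\delta$, then
\[
|v_i(t)|\ge c\gamma,\qquad \arg v_i(t)-\arg v_i(0)\ge ct-C,
\]
where the argument is followed continuously. At every instant at least $cN$ synapses onto neuron $i$ have $|\dot x_{ij}|\ge c$.

(b) If $|b_i|\ge\gamma(R+\delta)$, the phase of $v_i$ stays within $\pi/2$ of the phase of $b_i$.
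\end{theorem}

Suppose that the initial wiring is independent of the inputs. A fourth-moment bound then gives $\max_i|N^{-1}\sum_jx_{ij}(0)b_j|\to0$ in probability, so for small $g$ the condition on $v_i(0)$ holds whenever $|b_i|\ge2\gamma\delta$. For Gaussian $b$ and large $N$, the fraction of neurons which rotate forever therefore lies between $\gamma^2\sin^2\psi/4\pi$ and $\gamma^2/4\pi$, to leading order in $g$. Both theorems are proved in \textit{Appendices A} and \textit{B}.

\section{Noisy Drive}
The obstruction above needs weakly driven neurons. We now turn to a setting in which all neurons receive inputs of comparable size. We use the strong synapses of balanced networks \cite{vvs}, $w_{ij}=g(1+x_{ij})/\sqrt N$, where now $x_{ij}\in[-1,1]$ and $g>0$. A fixed uniform inhibition is subtracted, so that
\begin{equation}
W_{ij}=\frac g{\sqrt N}(x_{ij}-\theta)\quad(i\ne j),\qquad W_{ii}=x_{ii}=0,\label{strong}
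\end{equation}
with any $\theta\in[0,1]$. The input is
\[
I(t)=I_0+Bs(\epsilon t).
\]
Here $B$ is an $N\times m$ matrix of independent standard Gaussians, $m\le N$ is even, and $m/N\to\kappa\in(0,1]$. The signal $s$ is stationary, has mean zero and is independent of $B$. Its spectrum lies in $[-1,1]$, and its covariance matrix is at most the identity. Thus $\epsilon$ bounds the frequencies of the input.

\assumption{Physiological assumption: Irreversible drive}{Some features of the stimulus tend to precede others. This is measured by the antisymmetric matrix $\Omega=\langle\dot s\,s^T\rangle$, and we assume that all its singular values are at least a fixed $\rho>0$. One example consists of the sines and cosines of $m/2$ distinct frequencies in $[\rho,1]$. Another consists of $m/2$ independent copies of a band-limited noise, each accompanied by a delayed version of itself, with a delay at which the autocorrelation has nonzero slope. The latter is a filtered, many-channel form of the delayed common noise of Ref.~\cite{dr}.}

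In a suitable unit of slow time the weights obey
\begin{equation}
\dot x_{ij}=\Pi[\mathcal D_{ij}+\beta_{ij}],\qquad \mathcal D=\frac{\Phi}{A_1\epsilon\sqrt m}.\label{noisy}
\end{equation}
We have allowed each synapse a constant bias $\beta_{ij}$, and $\beta=0$ gives Eq.~\ref{slow}. A wiring has \emph{gain at most} $K$ if Eq.~\ref{rate} is stable and $G=(1-W)^{-1}$ has operator norm $\|G\|\le K$.

\begin{theorem}\label{th3}
There are positive thresholds $g_1(\kappa,\rho)$ and $\kappa_1(g,\rho)$ with the following property. Suppose that $g\le g_1(\kappa,\rho)$ or that $\kappa\le\kappa_1(g,\rho)$, and let $K\ge1$. There are $c,\epsilon_0>0$, depending on $g,\kappa,\rho,K$, such that for $0<\epsilon\le\epsilon_0$ the following holds with high probability. For every bias with $|\beta_{ij}|\le c$ and every wiring of gain at most $K$, at least $cN^2$ synapses satisfy
\[
|x_{ij}|<1-c\qquad\text{or}\qquad \dot x_{ij}\sgn x_{ij}\le-c.
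\]
\end{theorem}

In particular, no binary wiring of gain at most $K$ is an equilibrium. Graded equilibria may exist, but a graded synapse reinforces its own deviations.

\begin{theorem}\label{th4}
Suppose in addition that $gK\le1/4$. After decreasing $c$ and $\epsilon_0$, the following holds with high probability for each fixed $0<\epsilon\le\epsilon_0$. For every bias with $|\beta_{ij}|\le c$, at every equilibrium of gain at most $K$, the Jacobian of $\mathcal D$ restricted to the graded synapses has at least $c\epsilon N^2$ eigenvalues with real part at least $c\epsilon$. For Lebesgue-almost every such bias, no equilibrium of gain at most $K$ is Lyapunov stable.
\end{theorem}

The generic bias is used only to rule out synapses which sit at a bound with exactly zero drift. The proofs are in \textit{Appendix C}, and we now describe their main step.

\subsection{Counting self-consistent wirings}
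For slow inputs, balanced STDP reduces to a differential Hebbian rule \cite{xie}. To leading order the drift is
\begin{equation}
F(V)=\frac{V\Omega V^T}{\sqrt m},\qquad V=GB.\label{F}
\end{equation}
This matrix is antisymmetric, so it pushes each pair towards a unidirectional motif. The candidates for a stable wiring are therefore the \emph{tournaments}, the antisymmetric matrices $Y$ with off-diagonal entries $\pm1$. All of them have gain at most $1+o(1)$, including the prediction $\sgn F(B)$ made by ignoring the network.

Take $W=gY/\sqrt N$, and write $|\cdot|$ for the Frobenius norm. Antisymmetry gives $|(1-W)V|^2=|V|^2+|WV|^2$. The density of $V_Y=(1-W)^{-1}B$ relative to the standard Gaussian law is thus
\begin{equation}
\det(1+W^TW)^{m/2}e^{-|WV|^2/2}\le\exp\Big[\frac{g^2}2\Big(Nm-\frac{|YV|^2}N\Big)\Big].\label{density}
\end{equation}
The mean number of solutions of $Y=\sgn F(V_Y)$ is the Gaussian average of the left side, with $Y=\sgn F(V)$. For $N=2$ this average is exactly one. In a large network, a tournament unrelated to $V$ would have $|YV|^2\approx N^2m$, and the exponent would vanish. The learned tournament is aligned with $V$, which adds $2N^3/\pi$ to $|YV|^2$. We show that this excess persists up to events rare enough to make the mean number of solutions exponentially small in $N^2$. That margin is large enough to exclude approximate solutions as well.

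\section{Discussion}
Balance removes the drift caused by constant rates, but it does not guarantee that learning has an end point. The stable motifs of two neurons need not combine into a stable wiring of many.

\textit{Oscillatory drive:} A fixed stimulus can divide a network into neurons which keep their phase and neurons which advance without end. The stimuli simulated in Ref.~\cite{dr} had equal amplitudes, so there is no conflict with the agreement found there. Changes of tuning in an unchanging task have been observed in cortex \cite{driscoll}, and can be produced by synaptic noise \cite{kossio}. The drift of Theorem~\ref{th2} needs no noise, has a definite direction, and is confined to weakly driven cells.

\textit{Noisy drive:} For pairs of neurons, delayed common noise often gives several stable motifs \cite{dr}. In the large networks of Theorem~\ref{th4} it generically gives no stable wiring of moderate gain. Theorem~\ref{th3} also shows that an additive rule with hard bounds need not admit a binary end state. Its proof uses only that the drift is close to Eq.~\ref{F} in mean square, so it applies to any rule with this property.

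Our thresholds are not optimized, and we have not determined whether they reach physiological values. For noisy drive we have not excluded stable wirings of high gain, or trajectories which land on the stable manifold of a saddle. Nor have we bounded from below the amplitude of the motion which replaces equilibrium. Finding the input frequency at which stable wirings reappear, if they do, remains open.

\section*{Appendix A: One neuron in a frozen network}
Let $\E$ denote the average over presynaptic cells, which may form any probability space, and let $\|\cdot\|_q$ be the corresponding norms. One row of Eq.~\ref{osc} reads
\begin{equation}
u=a+e^{i\psi}\E[xv],\qquad \dot x=\Pi[u\cdot v].\label{one}
\end{equation}
Projected equations with Lipschitz drift are well posed \cite{brezis}. For two synapses with drifts $f,f'$ one has $(x-x')(\dot x-\dot x')\le(x-x')(f-f')$. Gronwall's inequality then gives, for two solutions of Eq.~\ref{one} on $[0,L]$,
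\begin{equation}
|u-u'|\le C_L\Big(|a-a'|+\|x(0)-x'(0)\|_2+\sup_{t\le L}\|v(t)-v'(t)\|_2\Big).\label{cont}
\end{equation}
The constant depends only on $L$ and on bounds for $|a|,|a'|,\|v\|_2,\|v'\|_2$.

We call Eq.~\ref{one} \emph{$\mu$-regular} if $v$ is constant in time, $\E|v|^4\le1/\mu$, $\E|e\cdot v|\ge\mu$ for all unit vectors $e$, and $a=-e^{i\psi}\E[pv]$ for some $p$ with values in $[\mu,1-\mu]$. The last condition says that graded synapses can cancel the external input. It gives $u=e^{i\psi}h$ with $h=\E[(x-p)v]$, and hence
\begin{equation}
\E[(x-p)\,u\cdot v]=u\cdot h=|u|^2\cos\psi.\label{key}
\end{equation}

\begin{lemma}\label{repel}
Given $\mu>0$ and $\psi\in(0,\pi/2)$ there is $\delta_0>0$ with the following property. For every $\delta>0$ there is $L$ such that every solution of a $\mu$-regular problem with $|u(0)|\ge\delta$ has $|u(t)|>\delta_0$ for some $t\in[1,L]$.
\end{lemma}
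\begin{proof}
Since $|\dot u|\le\|v\|_2^2|u|$, a solution with $u(0)\ne0$ never reaches $u=0$. Let $\ell=u\cdot v-\dot x$ be the part of the drift removed at the bounds. It satisfies $|\ell|\le|u||v|$ and $(x-p)\ell\ge\mu|\ell|$. By Eq.~\ref{key},
\begin{equation}
\tfrac{d}{dt}\tfrac12\E(x-p)^2\le|u|^2-\mu\E|\ell|.\label{en1}
\end{equation}
Let $\mathsf M=\E[vv^T]$, a real $2\times2$ matrix with eigenvalues in $[\mu^2,\mu^{-1/2}]$, and let $q=(h\cdot\mathsf M^{-1}h)^{1/2}$. From $\dot h=\mathsf Mu-\E[\ell v]$ and Eq.~\ref{key} we get $\dot q\ge c|u|-C\E|\ell v|$. Also $\E|\ell v|\le\Lambda\E|\ell|+|u|\E|v|^4/\Lambda^2$ for any $\Lambda>0$. Taking $\Lambda$ large gives $\dot q\ge2c_1|u|-C_1\E|\ell|$. Together with Eq.~\ref{en1}, this shows that
\[
\Psi=q-\frac{C_1}{2\mu}\E(x-p)^2\quad\text{obeys}\quad\dot\Psi\ge c_1|u|\quad\text{whenever}\quad|u|\le\delta_0=\frac{c_1\mu}{C_1}.
\]

Suppose that $0<|u|\le\delta_0$ for all $t\ge1$. Since $\Psi$ is bounded, $U(t)=\int_t^\infty|u|$ is finite and positive. So $x$ tends to a limit $x^*$ at which $u=0$, and $|x(t)-x^*|\le|v|U(t)$. Since $\Psi$ is a Lipschitz function of $x$,
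\begin{equation}
U(t)\le C\|x(t)-x^*\|_2.\label{en2}
\end{equation}
Equation~\ref{key} holds with $x^*$ in place of $p$, so $\frac d{dt}\frac12\E(x-x^*)^2\ge-\E[(x-x^*)\ell]$. After time $t$, the product $(x-x^*)\ell$ vanishes outside the set
\[
S_t=\{0<x^*\le|v|U(t)\}\cup\{0<1-x^*\le|v|U(t)\},
\]
and its modulus is at most $|v|^2U|u|$. Integration from $t$ to infinity gives
\[
\|x(t)-x^*\|_2^2\le U(t)^2\,\E[|v|^21_{S_t}].
\]
The sets $S_t$ decrease to the empty set, which contradicts Eq.~\ref{en2}.

Finally, suppose that no $L$ works for some $\delta$, and take counterexamples with $L\to\infty$. The laws of $(x(0),p,v)$ have bounded fourth moments. A subsequence can therefore be realized on one probability space so as to converge in mean square. The limit is $\mu$-regular. By Eq.~\ref{cont} it has $|u(0)|\ge\delta$ and $|u|\le\delta_0$ for all $t\ge1$, which we have excluded.
\end{proof}

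\section*{Appendix B: Oscillatory drive}
Now $\E$ is the average over $j=1,\dots,N$. The matrix $X/N$ has row and column sums at most one. For every wiring and $q\ge1$ we therefore have
\begin{equation}
\|v\|_q\le\frac{\|b\|_q}{1-\gamma},\qquad\|v-b\|_q\le\gamma\|v\|_q.\label{bounds}
\end{equation}
Neuron $i$ obeys Eq.~\ref{one} with the vector $v^{(i)}$, obtained from $v$ by setting entry $i$ to zero. Note that $\|v^{(i)}-v\|_2\le N^{-1/4}\|v\|_4$.

The law of large numbers holds uniformly over half-planes, strips and discs. With high probability, $\|b\|_4$ is bounded and, uniformly over unit vectors $e$,
\begin{equation}
\E[b\,1_{e\cdot b>0}]=Re+o(1),\qquad\E b=o(1),\qquad\E|e\cdot b|=2R+o(1).\label{lln}
\end{equation}
We also use that the convex set $\{\E[pv]:\mu\le p\le1-\mu\}$ has support function
\begin{equation}
e\mapsto\tfrac12e\cdot\E v+(\tfrac12-\mu)\E|e\cdot v|.\label{support}
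\end{equation}

\begin{lemma}\label{turnover}
Fix $\omega$ and $0<\delta<R\sin\psi$. There are $\zeta,\mu,c>0$ such that, with high probability, the following hold whenever $\|v-b\|_2\le\zeta$ and $|a|\le R\sin\psi-\delta$. First, $a=-e^{i\psi}\E[pv]$ for some $p$ with values in $[\mu,1-\mu]$. Second, for every $x$, at least $cN$ synapses in Eq.~\ref{one} have $|\dot x_j|\ge c|u|$.
\end{lemma}
\begin{proof}
Take $1-2\mu=\sin\psi$. For small $\zeta$, Eqs.~\ref{lln} and \ref{support} give a support function of at least $R\sin\psi-\delta$. This proves the first claim.

For the second we may assume $u\ne0$. Let $e=u/|u|$ and $y_j=1_{e\cdot b_j>0}$. Taking the component of Eq.~\ref{one} along $ie$ gives
\[
0\ge-|a|+R\sin\psi-o(1)-\zeta-\E[|x-y||b|].
\]
Hence $\E[|x-y||b|]\ge\delta/2$. By the Cauchy--Schwarz inequality, a fraction at least $c_1=c_1(\delta)$ of the indices have $x_j\ne y_j$ and $b_j\ne0$.

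By rotation invariance we can choose $\sigma>0$ so that, for every $e$, a fraction at most $c_1/3$ have $b_j\ne0$ and $|e\cdot b_j|\le2\sigma$. If $\zeta^2\le c_1\sigma^2/3$, a fraction at most $c_1/3$ have $|v_j-b_j|>\sigma$. Each remaining synapse is pushed towards the bound $y_j$ at speed at least $\sigma|u|$, and has not reached it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We first show that every equilibrium has $cN$ untuned neurons whose problems, with $v^{(i)}$ frozen, are $\mu$-regular for a fixed $\mu$.

Suppose that $g$ is small. A positive fraction of neurons have $|a_i|\le\frac12R\sin\psi$. By Eq.~\ref{bounds}, Lemma~\ref{turnover} applies to each of them and forces $u_i=0$ at equilibrium. Regularity follows from the same lemma and Eqs.~\ref{bounds} and \ref{lln}, after decreasing $\mu$.

Suppose instead that $g<1$ is arbitrary and $\omega$ is small. The first of Eqs.~\ref{osc} gives
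\[
\E|e\cdot b|\le2\E|e\cdot v|+(\arg z)\E|v|.
\]
Thus $\E|e\cdot v^{(i)}|\ge3R/4$ for every wiring, every $i$ and every unit vector $e$. By Eq.~\ref{support} with $\mu=1/4$, the vectors $\E[pv^{(i)}]$ cover the disc of radius $R/8$ about $\frac12\E v$. The point $-e^{-i\psi}a_i$ lies in this disc when $b_i$ lies in a certain disc of radius $\gamma R/8$ with bounded center. Since $b$ has full support, all such discs contain at least $cN$ of the $b_i$, and the corresponding problems are regular.

At equilibrium each synapse has zero drift or sits at the bound towards which it is pushed. So $(x_{ij}-p_j)\,u_i\cdot v_j\ge\frac14|u_i\cdot v_j|$ for $j\ne i$, and Eq.~\ref{key} gives
\[
|u_i|^2\cos\psi\ge\tfrac3{16}R|u_i|.
\]
Here $|u_i|\le\E|v|\le C/(1-g)$, while $\cos\psi\to0$ as $\omega\to0$. For small $\omega$ it follows that $u_i=0$. This proves (a) in both cases.

For (b), let $X^*$ be the equilibrium and assume $\delta\le1$. Replace row $i$ by $(1-\delta)x^*_{ij}+\delta(p_j+\mu\sgn(e\cdot v_j))$, for any unit vector $e$. The frozen problem then starts with $|u|\ge\delta\mu^2$. By Lemma~\ref{repel} it reaches $|u|>\delta_0$ within a time $L$ independent of $N$.

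The first of Eqs.~\ref{osc} implies $\|v-v'\|_2\le C|X-X'|/N$ for any two wirings. The drift of the whole network is therefore Lipschitz in the Frobenius norm, uniformly in $N$. Only one row was changed, so $|X(t)-X^*|\le e^{Ct}\sqrt N$ and $\|v(t)-v^*\|_2\le Ce^{Ct}/\sqrt N$. By Eq.~\ref{cont} the actual neuron reaches $|v_i|\ge\gamma\delta_0/2$ when $N$ is large.

For (c), the outgoing weights of an untuned neuron have zero drift and do not affect $v$. Varying them gives other equilibria, so no equilibrium is isolated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
By Eqs.~\ref{bounds} and \ref{lln}, $|v_i-b_i|\le\gamma(R+C\gamma+o(1))$. This proves (b).

For (a), consider Eq.~\ref{one} with $a=a_i$ and $v$ frozen at $b$. It is $\mu$-regular by Lemma~\ref{turnover} and Eq.~\ref{lln}. Define
\[
\Theta(u)=\re(e^{-i\psi}\log u)=\cos\psi\,\log|u|+\sin\psi\,\arg u.
\]
Along any frozen solution $u^0\ne0$, Lemma~\ref{turnover} gives
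\begin{equation}
\frac{d}{dt}\Theta(u^0)=\frac{\E[\dot x\,u^0\cdot b]}{|u^0|^2}=\frac{\E\dot x^2}{|u^0|^2}\ge c_2>0.\label{spiral}
\end{equation}

Let $\delta'=\min(\delta,\delta_0/2)$, and take $L$ from Lemma~\ref{repel} for the initial amplitude $\delta'/2$. None of these constants depends on $g$. Suppose that $|u_i(t_n)|\ge\delta'$, as holds at $t_0=0$. Start a frozen solution from the actual weights at time $t_n$. By Eqs.~\ref{cont} and \ref{bounds}, $|u_i-u^0|\le C_L(\gamma+N^{-1/4})$ on $[t_n,t_n+L]$.

Take $g$ small and $N$ large. Then $|u^0(t_n)|\ge\delta'/2$, and so $|u^0|\ge\delta'e^{-CL}/2$ on this interval. Consequently $|\log(u_i/u^0)|\le\min(c_2/4,\log2)$ there. Lemma~\ref{repel} supplies $t_{n+1}\in[t_n+1,t_n+L]$ with $|u_i(t_{n+1})|\ge\delta'$. By Eq.~\ref{spiral}, $\Theta(u_i)$ gains at least $c_2(t_{n+1}-t_n)/2$ between these times, and never falls more than $c_2/2$ below its value at $t_n$.

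By induction $|u_i|$ is bounded below for all time, and $\Theta(u_i)$ grows at least linearly. Since $|u_i|$ is also bounded above, $\arg u_i$ grows at least linearly. Lemma~\ref{turnover}, applied to $v^{(i)}(t)$, gives the claim about the synapses.
\end{proof}

\section*{Appendix C: Noisy drive}
We write $V_j\in\mathbb R^m$ for row $j$ of $V$, and a \emph{pair} means an ordered pair $i\ne j$. Our assumptions on $s$ give $\|\Omega\|\le1$. We use two standard facts. The event $\|B\|\le3\sqrt N$ has high probability \cite{ds}, and we restrict to it. If a set has standard Gaussian measure at least $1/2$, the points farther than $d$ from it have measure at most $e^{-d^2/2}$ \cite{ledoux}.

\subsection*{No tournament is nearly self-consistent}
\begin{lemma}\label{small}
Let $V$ be a standard Gaussian $N\times m$ matrix. For all $\eta,M>0$ there is $\sigma=\sigma(\eta,M,\rho)>0$ such that, with probability at least $1-e^{-MNm}$, at most a fraction $\eta$ of the pairs have $|F_{ij}(V)|\le\sigma$.
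\end{lemma}
\begin{proof}
Let $n=m/2$. Take disjoint sets $P,P'$ of $n$ neurons each, and let $Z$ count the entries of modulus at most $\sigma$ in the block $P\times P'$. For each $j\in P'$ in turn, reveal $V_j$ and then the entries $F_{ij}$, $i\in P$.

Let $d_j$ be the distance of $\Omega V_j/\sqrt m$ from the span of its predecessors. Given the past, $d_j^2$ stochastically dominates $\rho^2\chi_n^2/m$. So $d_j\le\sqrt\sigma$ has probability at most $(2e\sigma/\rho^2)^{n/2}$. Given also $V_j$, the $n$ new entries are independent Gaussians of variance $d_j^2$. If $d_j>\sqrt\sigma$, each is counted with probability at most $\sqrt\sigma$. For any $\Lambda>0$ and small enough $\sigma$,
\[
\mathbb Ee^{\Lambda Z}\le\Big[e^{\Lambda n}(2e\sigma/\rho^2)^{n/2}+(1+e^\Lambda\sqrt\sigma)^n\Big]^n\le e^{n^2}.
\]

We finish with Hoeffding's averaging argument \cite{hoeffding}. There is room for $k=\lfloor N/m\rfloor$ blocks on disjoint sets of neurons, and their counts are independent. If $f$ is the fraction in the lemma, then $kn^2f$ is the average of the total count over all relabelings of the neurons. Jensen's inequality gives $\mathbb Ee^{\Lambda kn^2f}\le e^{kn^2}$. Since $kn^2\ge Nm/8$, it suffices to take $\Lambda=(8M+1)/\eta$.
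\end{proof}

\begin{lemma}\label{feedback}
Let $V$ be standard Gaussian and $Y=\sgn F(V)$. Suppose that $g\le g_1(\kappa,\rho)$ or $\kappa\le\kappa_1(g,\rho)$. For large $N$,
\[
\mathbb P\big(\|V\|\le3\sqrt N,\ |YV|^2<\tfrac54N^2m\big)\le e^{-g^2Nm}.
\]
\end{lemma}
\begin{proof}
\textit{Small $\kappa$.} Apply Lemma~\ref{small} with $\eta=1/2$ and $M=g^2$. Outside its exceptional event, and if $\|V\|\le3\sqrt N$,
\[
\tfrac13\sigma N^2\sqrt m\le\sqrt m\sum_{i,j}|F_{ij}|=\operatorname{Tr}\big[(YV)^TV\Omega\big]\le3\sqrt{Nm}\,|YV|.
\]
Thus $|YV|^2\ge\sigma^2N^3/81$, and we may take $\kappa_1=\sigma^2/200$.

\textit{Small $g$.} Put $y_i=\Omega^TV_i/|\Omega^TV_i|$, so that $Y_{ij}=\sgn(y_i\cdot V_j)$. Given $V_i$, row $i$ of $YV$ has the component $\sum_{j\ne i}|y_i\cdot V_j|$ along $y_i$. Its other $m-1$ components are independent centered Gaussians of variance $N-1$. Hence $|YV|^2/N^3$ converges in mean to $2/\pi+\kappa$, which exceeds $3\kappa/2$.

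For $i\ne k$, given $V_i$ and $V_k$, the products $Y_{ij}Y_{kj}$ with $j\ne i,k$ are independent with mean $\frac2\pi\arcsin(y_i\cdot y_k)$. Since $|\Omega^TV_k|\ge\rho|V_k|$, we have $\mathbb E(y_i\cdot y_k)^2\le1/(\rho^2m)$. It follows that $\mathbb E|Y^TY|^2=\mathbb E|YY^T|^2\le CN^3$.

Fix $\eta>0$ and take $\sigma=\sigma(\eta,1,\rho)$. Let $\mathcal A$ be the set of $V$ for which at most $\eta N^2$ pairs have $|F_{ij}|\le\sigma$, and
\[
\|V\|\le3\sqrt N,\qquad|YV|^2\ge\tfrac32N^2m,\qquad|Y^TY|\le C_2N^{3/2}.
\]
For a suitable $C_2(\kappa,\rho)$ and large $N$, it has measure at least $1/2$.

Let $\|V\|\le3\sqrt N$ and $|V-V'|\le2\zeta N$ with $V'\in\mathcal A$. Then $|F-F'|\le C\zeta N$, so $Y$ and $Y'$ differ on at most $(\eta+C\zeta^2/\sigma^2)N^2$ pairs. Moreover,
\[
|Y'(V-V')|^2\le|Y'^TY'|\,\|V-V'\|\,|V-V'|\le C\zeta N^3.
\]
Therefore $|YV|\ge|Y'V'|-C(\sqrt\eta+\zeta/\sigma+\sqrt\zeta)N^{3/2}$. Choose $\eta$ and then $\zeta$, in terms of $\kappa$ and $\rho$ only, so that this implies $|YV|^2\ge\frac54N^2m$. The event in the lemma then has probability at most $e^{-\zeta^2N^2/2}$, and we may take $g_1=\zeta/\sqrt2$.
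\end{proof}

\begin{lemma}\label{tour}
Under the same conditions on $g$ and $\kappa$ there is $\eta>0$ such that, with high probability, every tournament $Y$ differs from $\sgn F(V_Y)$ on more than $\eta N^2$ pairs.
\end{lemma}
\begin{proof}
Antisymmetry gives $\|V_Y\|\le\|B\|\le3\sqrt N$. By Eq.~\ref{density}, the mean number of tournaments which obey this bound and violate the claim is at most
\[
\mathbb E\Big[1_{\|V\|\le3\sqrt N}\sum_Y\exp\frac{g^2}2\Big(Nm-\frac{|YV|^2}N\Big)\Big].
\]
Here $V$ is standard Gaussian, and the sum is over tournaments which differ from $\sgn F(V)$ on at most $\eta N^2$ pairs. It has at most $e^{H(\eta)N^2}$ terms, where $H$ is the binary entropy.

Replacing $\sgn F(V)$ by such a $Y$ changes $|YV|$ by at most $6\sqrt\eta N^{3/2}$. For small $\eta$, outside the event of Lemma~\ref{feedback}, all terms therefore have $|YV|^2\ge\frac98N^2m$. On that event each term is at most $e^{g^2Nm/2}$. The mean is thus at most
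\[
e^{H(\eta)N^2}\big(e^{-g^2Nm/16}+e^{-g^2Nm/2}\big),
\]
which tends to zero once $H(\eta)<g^2\kappa/16$.
\end{proof}

\subsection*{From tournaments to all wirings}
From here on, constants may depend on $g,\kappa,\rho$ and $K$. For a set $Q$ of neurons, $X_Q$ denotes the columns of $X$ in $Q$, and $V_Q$ denotes the rows of $V$ in $Q$.

\begin{lemma}\label{compare}
Let $W,W'$ have the form of Eq.~\ref{strong}, possibly with different $\theta$, and let $\|G\|,\|G'\|\le K$. Fix $0<\zeta\le1$. If $|(X-X')_{Q^c}|\le\zeta N$ and $|V_Q|\le\zeta N$, then $|F(V)-F(V')|\le C\sqrt\zeta N$ for large $N$.
\end{lemma}
\begin{proof}
We have $\|V\|,\|V'\|\le3K\sqrt N$ and $V-V'=G'(W-W')V$. The columns of $X-X'$ outside $Q$ contribute a matrix of Frobenius norm at most $C\zeta N$. The change in $\theta$ contributes a matrix of rank one, plus one of Frobenius norm $O(\sqrt N)$.The matrix $(X-X')_Q/\sqrt N$ has squared Frobenius norm at most $4N$, so at most $4\zeta N$ of its singular values exceed $\zeta^{-1/2}$. Its product with $V_Q$ is a matrix of rank at most $4\zeta N$, plus one of Frobenius norm at most $\sqrt\zeta N$.

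Thus $V-V'=E_1+E_2$, with $|E_1|\le C\sqrt\zeta N$ and $\operatorname{rank}E_2\le4\zeta N+1$. Projecting onto the range of $E_2$ and its complement gives
\[
|V-V'|\le\sqrt{4\zeta N+1}\,\|V-V'\|+|E_1|\le C\sqrt\zeta N.
\]
Finally, $|F(V)-F(V')|\le6K\sqrt{N/m}\,|V-V'|$.
\end{proof}

For a wiring of gain at most $K$, with $V=GB$ and $F=F(V)$, consider two conditions.
\begin{itemize}
\item[(i)$_\delta$] At most $\delta N^2$ pairs have $|x_{ij}|<1-\delta$ and $|V_j|\ge\delta\sqrt m$.
\item[(ii)$_\delta$] At most $\delta N^2$ pairs have $|x_{ij}|\ge1-\delta$ and $F_{ij}\sgn x_{ij}\le-\delta$.
\end{itemize}
Condition (i)$_\delta$ implies (i)$_{\delta'}$ for $\delta'\ge\delta$.

\begin{lemma}\label{main}
Under the assumptions of Theorem~\ref{th3} there is $\delta>0$ such that, with high probability, no wiring of gain at most $K$ satisfies both (i)$_\delta$ and (ii)$_\delta$.
\end{lemma}
\begin{proof}
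\textit{Step 1.} We show that for every $\eta>0$ there are $\sigma,\delta>0$ such that, with high probability, every wiring of gain at most $K$ which satisfies (i)$_\delta$ has at most $\eta N^2$ pairs with $|F_{ij}|\le\sigma$.

Consider a set $Q$ and a matrix $\Xi$ with zero diagonal and other entries $\pm1$. Choose, if there is one, a wiring $X'$ of gain at most $K$ with $|(X'-\Xi)_{Q^c}|^2\le2\delta N^2$. This gives at most $2^{N^2}$ representatives, none depending on $B$. For each, the density of $V'=G'B$ relative to the standard Gaussian law is at most
\[
|\det(1-W')|^me^{|V'|^2/2}\le(1+4g^2)^{Nm/2}e^{9K^2Nm/2}
\]
on the set $\|V'\|\le3K\sqrt N$, by Hadamard's inequality. Apply Lemma~\ref{small} with a large $M$ and take a union bound. We obtain $\sigma>0$, independent of $\delta$, such that with high probability every representative has at most $\eta N^2/2$ pairs with $|F'_{ij}|\le2\sigma$.

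Let $X$ satisfy (i)$_\delta$. Take $Q=\{j:|V_j|<\delta\sqrt m\}$, and round the off-diagonal entries of $X$ to the nearest sign to obtain $\Xi$. A representative exists, since $X$ is itself a candidate. Lemma~\ref{compare} gives $|F-F'|\le C\delta^{1/4}N$, and the claim follows for small $\delta$.

\textit{Step 2.} Let $\eta$ be as in Lemma~\ref{tour}, and let $\sigma_1$ be given by Step 1 for $\eta/2$. Let $\eta_2>0$ be small, and let $\sigma_2$ be given by Step 1 for $\eta_2$. Take $\delta\le\min(\eta_2,\sigma_2/6K)$ small enough for both applications.

Suppose that $X$ satisfies (i)$_\delta$ and (ii)$_\delta$, and define $Q$ as before. For $j\in Q$, column $j$ of $F$ has norm at most $3K\delta\sqrt N$. At least $N/2$ of its off-diagonal entries therefore have modulus at most $\sigma_2$, and so $Q$ has at most $2\eta_2N$ elements.

Apart from at most $5\eta_2N^2$ pairs, we now have $|x_{ij}|\ge1-\delta$, $|F_{ij}|>\sigma_2$ and $F_{ij}\sgn x_{ij}>-\delta$. On these pairs $x_{ij}$ and $F_{ij}$ have the same sign. Let $Y=\sgn F$, with ties broken so that $Y$ is a tournament. Then $|X-Y|\le5\sqrt{\eta_2}N$.

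Apply Lemma~\ref{compare} with an empty set of columns and $W'=gY/\sqrt N$. It gives $|F-F(V_Y)|^2\le C\sqrt{\eta_2}N^2$. Hence $Y$ differs from $\sgn F(V_Y)$ on at most $(\eta/2+C\sqrt{\eta_2}/\sigma_1^2)N^2$ pairs. For small $\eta_2$ this contradicts Lemma~\ref{tour}.
\end{proof}

\subsection*{The exact drift and its Jacobian}
Write $\langle s(t+T)s(t)^T\rangle=\int_{-1}^1e^{i\nu T}d\Sigma(\nu)$, so that $\Omega=\int i\nu\,d\Sigma$. For $\epsilon\tau K\le1/2$ put
\begin{equation}
G_\nu=(1+i\epsilon\nu\tau-W)^{-1}=\sum_{n\ge0}(-i\epsilon\nu\tau)^nG^{n+1},\qquad
dS=G_\nu B\,d\Sigma\,B^TG_\nu^*.\label{series}
\end{equation}
Then $\Phi=\int\hat A(\epsilon\nu)\,dS$. For a positive matrix-valued measure and a scalar function $\phi$, the norm of the integral is at most $\sup|\phi|$ times the norm of the total mass. Expanding $G_\nu$ therefore gives
\begin{equation}
\Big\|\int\phi\,dS\Big\|\le36K^2N\sup|\phi|.\label{mass}
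\end{equation}

\begin{proof}[Proof of Theorem~\ref{th3}]
By Eq.~\ref{series},
\[
\Phi=\sum_{n,k\ge0}G^{n+1}B\,M_{nk}\,B^T(G^T)^{k+1},\qquad
M_{nk}=\int\hat A(\epsilon\nu)(-i\epsilon\nu\tau)^n(i\epsilon\nu\tau)^kd\Sigma.
\]
Equation~\ref{window} gives $\|M_{nk}\|\le A_1\epsilon(\epsilon\tau)^{n+k}$ and $\|M_{00}-A_1\epsilon\Omega\|\le C\epsilon^2$. Each term has rank at most $m$, so $|\mathcal D-F|\le C\epsilon N$.

Take $\delta$ from Lemma~\ref{main} and $c=\delta/4$. For small $\epsilon$, all but $\delta N^2/2$ pairs have $|\mathcal D_{ij}+\beta_{ij}-F_{ij}|\le\delta/2$. If (i)$_\delta$ fails, more than $\delta N^2$ synapses have $|x_{ij}|<1-\delta$. If (ii)$_\delta$ fails, more than $\delta N^2/2$ synapses have an inward drift of at least $\delta/2$, which $\Pi$ does not alter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
At an equilibrium the last alternative is impossible, so (i)$_\delta$ fails. The set $\mathcal G$ of graded synapses thus contains more than $\delta N^2$ pairs with $|V_j|\ge\delta\sqrt m$.

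The derivative of $\Phi$ with respect to $W$, in a direction $E$, is $\int\hat A\,(G_\nu E\,dS+dS\,E^TG_\nu^*)$. By Eqs.~\ref{series} and \ref{mass} its Frobenius norm is at most $C\epsilon N|E|$. The Jacobian of $\mathcal D$ with respect to $X$ carries the further factor $g/(A_1\epsilon\sqrt{Nm})$. Its restriction $\mathcal J$ to $\mathcal G$ therefore has $\|\mathcal J\|\le C$.

The measure $S_{jj}$ is positive and even in $\nu$, and so
\begin{equation}
\frac{\partial\Phi_{ij}}{\partial W_{ij}}=\int\re\big[\hat A\,(G_\nu)_{ii}\big]dS_{jj}+\int\hat A\,\overline{(G_\nu)_{ji}}\,dS_{ij}.\label{diag}
\end{equation}
In the second term, expand $G_\nu$ and use the Cauchy--Schwarz inequality, Eq.~\ref{mass} and $|G^{n+1}|\le K^{n+1}\sqrt N$. The sum of this term over $\mathcal G$ has modulus at most $C\epsilon N^2$.

For the first term, Eqs.~\ref{window} and \ref{series} give
\[
\re\big[\hat A(\epsilon\nu)(G_\nu)_{ii}\big]=A_1\epsilon^2\nu^2\big[\Delta G_{ii}+\tau(G^2)_{ii}+O(\epsilon)\big].
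\]
The rows and columns of $W$ have norm at most $2g$, and $W_{ii}=0$. Use the identities $G=1+W+WGW$ and $G^2=2G-1+WG^2W$, together with $gK\le1/4$. They give $G_{ii}\ge3/4$ and $(G^2)_{ii}\ge1/4$. For small $\epsilon$, the first term of Eq.~\ref{diag} is therefore at least $\frac12A_1\Delta\epsilon^2\int\nu^2dS_{jj}\ge0$.

By the Cauchy--Schwarz inequality, $\int\nu^2d\Sigma=\langle\dot s\dot s^T\rangle\succeq\Omega\Omega^T\succeq\rho^2$. Equation~\ref{series} and the triangle inequality then give
\[
\Big(\int\nu^2dS_{jj}\Big)^{1/2}\ge\rho|V_j|-C\epsilon\sqrt N.
\]
For small $\epsilon$ this is at least $\rho\delta\sqrt m/2$ on more than $\delta N^2$ pairs of $\mathcal G$. Summing Eq.~\ref{diag}, we obtain
\[
\operatorname{Tr}\mathcal J\ge3c_3\epsilon N^2-CN\ge2c_3\epsilon N^2
\]
for large $N$, with $c_3>0$ independent of $\epsilon$. The matrix $\mathcal J$ has at most $N^2$ eigenvalues, each of modulus at most $C$. Hence at least $c_3\epsilon N^2/C$ of them have real part at least $c_3\epsilon$.

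It remains to treat generic $\beta$. Fix a face of the cube of wirings, with graded set $\mathcal G$, and one further synapse. Suppose that an equilibrium in this face has zero drift at that synapse. Then the $\#\mathcal G+1$ corresponding entries of $-\beta$ lie in the image of a smooth map of $\#\mathcal G$ variables, which is a null set. There are finitely many choices of face and synapse.

For almost every $\beta$, therefore, each synapse at a bound in each equilibrium is pushed strictly outwards. Near the equilibrium its face is then invariant, and the flow on the face is smooth with linearization $\mathcal J$. Since $\mathcal J$ has an eigenvalue with positive real part, the equilibrium is not Lyapunov stable.
\end{proof}

\end{document}
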